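\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\PML}{\ensuremath{\mathsf{PML}}}
\newcommand{\fresh}{\mathsf{fresh}}
\newcommand{\dead}{\mathsf{dead}}
\DeclareMathOperator{\rel}{rel}

\title{Four Poisons Determine Finite Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poison modal logic describes a graph by walking along its edges and leaving marks that are anonymous and cannot be removed. We ask how much of a finite graph such marks reveal. We prove that, with four poisons acting along the same relation, two finite, strongly connected, initially unpoisoned models are bisimilar only if they are isomorphic. On arbitrary finite unpoisoned models, we characterize bisimilarity for every number $k\geq 4$ of poisons. It does not depend on $k$, and deciding it is polynomial-time Turing equivalent to graph isomorphism. The method also proves, with four colours, the conjecture of Egrot and Hirsch that a bounded number of colours in their Seurat game separates all non-isomorphic finite digraphs. Whether fewer than four poisons suffice remains open.
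\end{abstract}

\section{Introduction}

An argumentation framework \cite{dung} is a directed graph whose edges record attacks between arguments. In the Poison Game \cite{dm}, two players walk through such a graph, and every vertex chosen by one of them is closed to the other for the rest of the play. Grossi and Rey \cite{gr} turned this move into a modality $\blacklozenge$, which steps to a successor and poisons it. They introduced the resulting logic \PML, variants with several poisons, and a notion of p-bisimulation, which they proposed as a structural equivalence for argumentation frameworks.

What does such an equivalence forget? The question is already interesting for strongly connected graphs, where every part can be revisited. Ordinary bisimulation forgets a great deal: it identifies all directed cycles. With an unlimited supply of names, as in hybrid logic, a finite strongly connected graph can be described completely. No fixed number of reusable names is enough for this, even with counting quantifiers \cite{cfi}. Poison is a different kind of resource. It can be put on any number of vertices, but it does not say which of them is which, and it cannot be cleared to make room for later work.

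\paragraph{Contribution}
We show that four poisons forget nothing about a finite strongly connected model: two such models that start unpoisoned and are bisimilar are isomorphic (Theorem~\ref{thm:main}). For arbitrary finite unpoisoned models and $k\geq4$ poisons, bisimilarity amounts to isomorphism inside strongly connected components and ordinary back-and-forth between them (Theorem~\ref{thm:char}). So a fifth poison never separates two more such models, and bisimilarity is Turing equivalent to graph isomorphism (Theorem~\ref{thm:gi}). The hardness half of this holds already for the one-poison notion of \cite{gr}. We do not decide whether one, two or three poisons determine finite strongly connected models. For one poison, an undirected counterexample would refute Harary's set reconstruction conjecture (Proposition~\ref{prop:one}).

The proof runs a depth-first search whose stack is kept free of symmetries by a colouring with two colours. A lemma on finite groups shows that the stack can grow whenever its top vertex still carries information. Each vertex enters and leaves the stack at most once, which is why permanent marks are enough.

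\paragraph{Related work}
Logics of the Poison Game were also studied by Zaffora Blando, Mierzewski and Areces \cite{zma}, and they are closely related to memory logics \cite{affm}. That work concerns relative expressive power, satisfiability and model checking. Ghosh, Gupta and Li \cite{ggl} give polynomial-space algorithms for bisimilarity in several model-changing logics.

The closest question we know is due to Egrot and Hirsch \cite{eh}. In their Seurat game, the players paint sets of vertices and may erase and repaint them freely. They conjecture that some fixed number of colours separates all non-isomorphic finite digraphs, and they show that three colours would suffice under the degree-associated reconstruction conjecture. We prove unconditionally that four suffice (Theorem~\ref{thm:seurat}). Counting by exhaustion (Lemma~\ref{lem:bridge}) and the comparison with reconstruction (Proposition~\ref{prop:one}) adapt ideas from their paper. For cyclic groups, Lemma~\ref{lem:group} is a form of the folklore fact that two words differing in one position cannot both be periodic; see \cite{air}. Gluing two subgraphs along a rigid common part, as in Lemma~\ref{lem:read}, is a familiar device in graph reconstruction \cite{bollobas}.

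\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:stacks} introduces rigid stacks, and Section~\ref{sec:tags} uses them to build isomorphisms. Section~\ref{sec:bisim} applies this to poison bisimulation. Section~\ref{sec:end} treats Seurat games and the case of one poison, and concludes.

\section{Preliminaries}\label{sec:prelim}

All graphs and models in this paper are finite and non-empty.

\subsection{Modal Logic with Several Poisons}

The language with $k$ poisons is
\[
\varphi ::= p \mid \p_i \mid \neg\varphi \mid \varphi\wedge\varphi \mid \lozenge\varphi \mid \blacklozenge_i\varphi \qquad (1\leq i\leq k),
\]
where $p$ ranges over ordinary atoms. This is the multi-modal language of \cite{gr}, with all modalities interpreted by the single relation of a model $\M=(W,R,V)$.

A \emph{marking} $\lambda$ assigns to each world a subset of $\{1,\dots,k\}$, the poisons it carries. We write $\varepsilon$ for the empty marking, and $\lambda+(v,i)$ for the result of adding poison $i$ at $v$. A \emph{configuration} of $\M$ is a pair $(\lambda,w)$ with $w\in W$. Atoms and Boolean connectives are read as usual, and
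\begin{align*}
(\lambda,w)\models \p_i &\iff i\in\lambda(w),\\
(\lambda,w)\models \lozenge\varphi &\iff (\lambda,v)\models\varphi \text{ for some $v$ with } wRv,\\
(\lambda,w)\models \blacklozenge_i\varphi &\iff (\lambda+(v,i),v)\models\varphi \text{ for some $v$ with } wRv.
\end{align*}

\begin{definition}[$k$-bisimulation]
A relation $B$ between configurations of $\M$ and of $\M'$ is a \emph{$k$-bisimulation} if the following hold whenever $(\lambda,w)\,B\,(\lambda',w')$.
\begin{description}
\item[Atom:] $w$ and $w'$ satisfy the same atoms, and $\lambda(w)=\lambda'(w')$.
\item[Zig$_\lozenge$:] If $wRv$, there is $v'$ with $w'R'v'$ and $(\lambda,v)\,B\,(\lambda',v')$.
\item[Zig$_\blacklozenge$:] If $wRv$ and $i\leq k$, there is $v'$ with $w'R'v'$ and $(\lambda+(v,i),v)\,B\,(\lambda'+(v',i),v')$.
\item[Zag:] The last two clauses hold with the models exchanged.
\end{description}
We write $\sim_k$ for the largest $k$-bisimulation. Pointed models start unpoisoned: $(\M,w)\sim_k(\M',w')$ means $(\varepsilon,w)\sim_k(\varepsilon,w')$.
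\end{definition}

For $k=1$ this is the p-bisimulation of \cite{gr}, with the current marking made explicit. A model has finitely many configurations, so by the Hennessy--Milner theorem \cite{brv} two configurations are $k$-bisimilar exactly when they satisfy the same formulas. Bisimilarity depends only on the worlds reachable from the current ones. For pointed models, $\sim_{k+1}$ implies $\sim_k$.

\subsection{Graphs and Types}

Graphs $G=(W,R)$ are directed and may have loops. The subgraph induced on $X$ is $G[X]$. The \emph{component} $C(w)$ consists of the vertices that reach $w$ and are reached from $w$, in zero or more steps. A graph is \emph{strongly connected} if it has one component.

Let $\rel(z,u)\in\{0,1\}^2$ record whether $zRu$ and whether $uRz$. The \emph{type} of a vertex $z\notin X$ over $X$ is the function $u\mapsto\rel(z,u)$ on $X$. Isomorphisms and automorphisms of graphs need only preserve edges and non-edges, unless we say more. Isomorphisms of models also preserve atoms.

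\section{Rigid Stacks}\label{sec:stacks}

This section contains the combinatorial core of the argument. It does not involve the logic.

\subsection{Breaking Symmetry at One Point}

If a group $\Gamma$ acts on $X$, the \emph{stabilizer} of a function $s$ on $X$ is the subgroup of those $g$ with $s(gx)=s(x)$ for all $x\in X$.

\begin{lemma}\label{lem:group}
Let a finite group $\Gamma$ act on $X$, and let $y\in X$ be fixed only by the identity. If two functions $s,t$ on $X$ differ at $y$ and nowhere else, then at least one of them has trivial stabilizer.
\end{lemma}
\begin{proof}
For a subgroup $H\leq\Gamma$, let $F_H$ be the space of functions $\phi:\Gamma\to\mathbb{Q}$ with $\phi(hg)=\phi(g)$ for all $h\in H$ and $g\in\Gamma$. It has dimension $|\Gamma|/|H|$, contains the constants, and is closed under right translations.

Let $A$ and $B$ be the stabilizers of $s$ and $t$. Let $\phi_s$ be the indicator function of $\{g: s(gy)=s(y)\}$, and $\phi_t$ that of $\{g: t(gy)=s(y)\}$. Then $\phi_s\in F_A$ and $\phi_t\in F_B$. Since $gy\neq y$ for $g\neq1$, the difference $\phi_s-\phi_t$ is the indicator function of $\{1\}$. Its right translates span all functions on $\Gamma$, and they lie in $F_A+F_B$. Hence
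\[
|\Gamma|=\dim(F_A+F_B)\leq \frac{|\Gamma|}{|A|}+\frac{|\Gamma|}{|B|}-1 .
\]
This is impossible if $|A|\geq2$ and $|B|\geq2$.
\end{proof}

\subsection{Extending a Stack}

\begin{definition}[Stack]
A \emph{stack} in $G$ is a sequence $v_1,\dots,v_m$ of distinct vertices, $m\geq0$, each given a colour $0$ or $1$, such that for every $1\leq j\leq m$:
\begin{description}
\item[(R1)] the only automorphism of $G[\{v_1,\dots,v_j\}]$ that fixes $v_j$ is the identity;
\item[(R2)] the only automorphism of $G[\{v_1,\dots,v_j\}]$ that preserves colours is the identity.
\end{description}
If $m\geq 1$, the vertex $v_m$ is the \emph{top}.
\end{definition}

Condition (R1) concerns all automorphisms, whether or not they preserve colours. A single vertex of either colour is a stack, and so is every initial segment of a stack. We use the same letter for a stack and its set of vertices.

\begin{lemma}\label{lem:push}
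Let $X$ be a stack with top $v$, and let $K$ be a set of vertices disjoint from $X$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Appending some $z\in K$ to $X$, with a suitable colour, gives a stack.
\item[(ii)] Any two vertices of $K$ with the same type over $X\setminus\{v\}$ have the same type over $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose (ii) fails. Then two vertices of $K$ have types over $X$ that differ exactly at $v$. By (R1), Lemma~\ref{lem:group} applies to $\mathrm{Aut}(G[X])$ with $y=v$. So one of the two vertices, say $z$, has a type with trivial stabilizer. An automorphism of $G[X\cup\{z\}]$ fixing $z$ restricts to an element of that stabilizer, and is therefore the identity. This is (R1) for the extended sequence.

We may now apply Lemma~\ref{lem:group} again, to $\mathrm{Aut}(G[X\cup\{z\}])$ with $y=z$. The two extensions of the colouring of $X$ differ exactly at $z$. One of them has trivial stabilizer, which is (R2).
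\end{proof}

\section{From Tags to Isomorphisms}\label{sec:tags}

We now show that the ability to copy a few kinds of changes, one vertex at a time, forces two graphs to be isomorphic. We first isolate the changes that are needed, so that one proof serves both for poisons and for Seurat games.

\subsection{Diagrams and Correspondences}

\begin{definition}[Diagram]
A \emph{diagram} is a finite set of \emph{tags} with arrows between them. It has four distinct \emph{bulk} tags $\fresh$, $s_0$, $s_1$, $\dead$, and some non-bulk tags are designated as \emph{probes}. We require:
\begin{description}
\item[(D1)] every probe has an arrow to $\dead$;
\item[(D2)] each of $s_0,s_1$ has arrows to at least two probes;
\item[(D3)] for $c=0,1$ there is a non-bulk tag $e_c$ with arrows $\fresh\to e_c\to s_c$, and a path, possibly of length zero, from $e_c$ to a probe through non-bulk tags only.
\end{description}
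\end{definition}

\begin{example}[The poison diagram]\label{ex:poison}
The tags are the subsets of $\{1,2,3,4\}$, and an arrow adds one new element. Put
\[
\fresh=\emptyset,\qquad e_0=e_1=\{1\},\qquad s_0=\{1,2\},\qquad s_1=\{1,3\},\qquad \dead=\{1,2,3,4\}.
\]
The probes are the three-element sets. A path for (D3) is $\{1\}\to\{1,4\}\to\{1,2,4\}$.
\end{example}

Fix a diagram, and two graphs $G,G'$ whose vertices carry fixed \emph{labels}. A \emph{tagging} assigns a tag to each vertex, and $\lambda[u:b]$ is the tagging $\lambda$ with the tag of $u$ changed to $b$.

\begin{definition}[Correspondence]
A \emph{correspondence} is a set $Z$ of pairs of taggings of $G$ and $G'$ such that the following hold for all $(\lambda,\lambda')\in Z$.
\begin{description}
\item[Edge:] For all tags $a,b$, the graph $G$ has an edge from a vertex tagged $a$ to a vertex tagged $b$ if and only if $G'$ has one.
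\item[Zig:] For every vertex $u$ of $G$ and arrow $\lambda(u)\to b$, there is a vertex $u'$ of $G'$ with the same tag and label as $u$ such that $(\lambda[u:b],\lambda'[u':b])\in Z$.
\item[Zag:] The same holds with the graphs exchanged.
\end{description}
\end{definition}

In Zig we say that $u$ is \emph{moved} to $b$ and that $u'$ is an \emph{answer}. A pair is \emph{balanced} if every tag other than $\fresh$ occurs equally often on its two sides. A move with its answer preserves balance.

Suppose that in a balanced pair $u$ is the only vertex of $G$ with a certain non-bulk tag. Then just one vertex $u'$ of $G'$ has that tag; we call it the \emph{mate} of $u$. Every move of $u$ must be answered by its mate. If $u$ and $v$, possibly equal, have mates $u'$ and $v'$, then Edge gives
\begin{equation}\label{eq:mates}
\rel(u,v)=\rel(u',v').
\end{equation}

A vertex tagged $s_c$ is said to be \emph{stored with colour $c$}. A tagging \emph{displays} a stack $X$ if its stored vertices are exactly those of $X$, with their colours.

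\subsection{Reading a Stack}

The tags do not record the order of a displayed stack. Nevertheless, a correspondence must respect the whole type of an additional vertex over it.

\begin{lemma}\label{lem:read}
Let $(\lambda,\lambda')$ be a balanced pair in a correspondence. Suppose that $\lambda$ displays a stack $X$, that exactly one vertex $x$ of $G$ has a non-bulk tag, and that this tag is $e_0$, $e_1$ or a probe. Let $x'$ be the mate of $x$, and $X'$ the set of stored vertices of $G'$. Then there is an isomorphism
\[
G[X\cup\{x\}]\longrightarrow G'[X'\cup\{x'\}]
\]
that sends $x$ to $x'$ and preserves the colours of $X$.
\end{lemma}
\begin{proof}
If necessary, move $x$ along the path of (D3). Each answer is $x'$, so we may assume that the tag of $x$ is a probe. We use induction on $|X|$.

\fbox{Base} If $X$ is empty then so is $X'$, and \eqref{eq:mates} shows that $x$ has a loop exactly when $x'$ does.

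\fbox{Step} Let $v$ be the top of $X$, and put $Y=X\setminus\{v\}$. By (D2) we can move $v$ to a probe different from the tag of $x$. Fix an answer $v'$. It lies in $X'$ and had the colour of $v$. Put $Y'=X'\setminus\{v'\}$. In the resulting pair, \eqref{eq:mates} gives $\rel(x,v)=\rel(x',v')$. From this same pair we continue in two different ways, using (D1).
\begin{itemize}
\item Move $v$ to $\dead$. The answer is $v'$. The induction hypothesis, for the stack $Y$ and the vertex $x$, gives an isomorphism $g:G[Y\cup\{x\}]\to G'[Y'\cup\{x'\}]$ with $g(x)=x'$.
\item Move $x$ to $\dead$ instead. The answer is $x'$. The induction hypothesis, for the stack $Y$ and the vertex $v$, gives an isomorphism $h:G[Y\cup\{v\}]\to G'[Y'\cup\{v'\}]$ with $h(v)=v'$.
\end{itemize}
Both maps restrict to colour-preserving isomorphisms from $G[Y]$ to $G'[Y']$. By (R2) they agree on $Y$. So $g\cup h$ is a bijection that preserves the colours of $X$. The only two vertices that do not lie together in the domain of $g$ or of $h$ are $x$ and $v$, and we have already compared $\rel$ on them. Hence $g\cup h$ is an isomorphism.
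\end{proof}

\subsection{The Search}

\begin{theorem}\label{thm:tags}
Let $Z$ be a correspondence between finite labelled graphs $G$ and $G'$, for any diagram.
\begin{enumerate}
\item[(a)] If $Z$ contains the pair in which all vertices are fresh, there is a label-preserving isomorphism $G\to G'$.
\item[(b)] If $Z$ contains a pair in which $w$ and $w'$ are tagged $s_0$ and all other vertices are fresh, there is such an isomorphism sending $w$ to $w'$.
\end{enumerate}
\end{theorem}
\begin{proof}
We maintain a balanced pair in $Z$ that uses only bulk tags and displays a stack $X$ in $G$. Let $N$ and $N'$ be its sets of non-fresh vertices. We also maintain a bijection $f:N\to N'$. Say that fresh vertices $z$ of $G$ and $z'$ of $G'$ \emph{agree over} a set $Y\subseteq N$ if $\rel(z,u)=\rel(z',f(u))$ for all $u\in Y$. The invariants are:
\begin{description}
\item[(I1)] $f$ is an isomorphism $G[N]\to G'[N']$ preserving tags and labels;
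\item[(I2)] fresh vertices that agree over $X$ agree over $N$.
\end{description}
In case (a) we start with $X=N=\emptyset$. In case (b) we start with $X=N=\{w\}$ and $f(w)=w'$. Here Edge compares the loops at $w$ and $w'$. Their labels are equal because any move of $w$ must be answered by $w'$.

Whenever the invariants hold, so does the following.

\medskip\noindent\textbf{Claim.} Suppose fresh vertices $z$ and $z'$ can be sent to $e_c$ as a move and its answer, by Zig or by Zag. Then they agree over $N$, and $z$ has a loop exactly when $z'$ does.

\medskip
Indeed, Lemma~\ref{lem:read} gives an isomorphism $G[X\cup\{z\}]\to G'[f(X)\cup\{z'\}]$ that sends $z$ to $z'$ and preserves the colours of $X$. By (I1) and (R2) it coincides with $f$ on $X$. So the loops match, and $z,z'$ agree over $X$. By (I2) they agree over $N$.

Let $K$ be the set of fresh vertices of $G$. As long as $K\neq\emptyset$, we perform one of two steps.

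\medskip
\fbox{Push} Suppose some $z\in K$, with colour $c$, extends $X$ to a stack. This is always so when $X$ is empty. Move $z$ to $e_c$, and fix an answer $z'$. Then move $z$ to $s_c$; the answer is again $z'$. Extend $f$ by $f(z)=z'$. The Claim gives (I1). Since $z$ joins both $X$ and $N$, (I2) is preserved.

\medskip
\fbox{Pop} Otherwise $X$ has a top $v$, and Lemma~\ref{lem:push}(ii) holds. Put $Y=X\setminus\{v\}$.

Before changing the current pair, we show that (I2) holds with $Y$ in place of $X$. Let fresh $z$ and $z'$ agree over $Y$. By Zag, the move of $z'$ to $e_0$ has an answer $z^*\in K$. By the Claim, $z^*$ and $z'$ agree over $N$. So $z$ and $z^*$ have the same type over $Y$, and by Lemma~\ref{lem:push}(ii) they have the same type over $X$. Thus $z$ and $z'$ agree over $X$, and hence over $N$.

Now move $v$ to a probe, and fix an answer $v'$. Lemma~\ref{lem:read}, for the stack $Y$ and the vertex $v$, gives an isomorphism $G[X]\to G'[f(X)]$ that sends $v$ to $v'$ and preserves the colours of $Y$. As $v$ and $v'$ had the same colour, (R2) for $X$ shows that this isomorphism is the restriction of $f$. So $v'=f(v)$. Move $v$ to $\dead$, with answer $v'$. The new pair displays $Y$, and both invariants hold with the same $f$.

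\medskip
Each vertex is pushed at most once and popped at most once, so we eventually reach $K=\emptyset$. By Zag, $G'$ then has no fresh vertex either. By (I1), $f$ is the required isomorphism.
\end{proof}

\section{Poison Bisimulation on Finite Models}\label{sec:bisim}

We return to the logic, beginning with the case in which every world can be visited at any time.

\subsection{Strongly Connected Models}

The modality $\blacklozenge_i$ does not report whether its target already carried poison $i$. The first part of the next lemma makes up for this.

\begin{lemma}\label{lem:bridge}
Let $\M,\M'$ be finite strongly connected models, each with at least one edge.
\begin{enumerate}
\item[(a)] In two $k$-bisimilar configurations, equally many worlds lack poison $i$, for each $i\leq k$. Consequently, a $\blacklozenge_i$-step to a world lacking $i$ can only be matched by a step to a world lacking $i$.
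\item[(b)] Label each world by the atoms true at it. The pairs of markings that occur in $4$-bisimilar configurations form a correspondence for the poison diagram.
\end{enumerate}
\end{lemma}
\begin{proof}
In each model there is a walk of positive length from any world to any world.

(a) Suppose the two numbers are $d<d'$, with $d$ belonging to $\M$. Walk through $\M$, using $d$ steps of kind $\blacklozenge_i$ and otherwise steps of kind $\lozenge$, until every world carries $i$. After the matching walk, some world of $\M'$ still lacks $i$. A $\lozenge$-walk to that world cannot be matched, a contradiction. The consequence follows by comparing the numbers before and after the step.

(b) For Edge, take a $\lozenge$-walk to the source of a given edge and cross the edge. By Atom, the last edge of the matching walk has the same tags at its ends. For Zig, let $i\notin\lambda(u)$. Walk to $u$, using $\blacklozenge_i$ for the last step and $\lozenge$ for the others. The matching walk ends at a world $u'$ with the same label and with $\lambda'(u')\cup\{i\}=\lambda(u)\cup\{i\}$. By (a), $i\notin\lambda'(u')$, so $\lambda'(u')=\lambda(u)$. Zag is symmetric.
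\end{proof}

\begin{theorem}\label{thm:main}
Let $\M$ and $\M'$ be finite strongly connected models. If $(\M,w)\sim_4(\M',w')$ for some $w$ and $w'$, then $\M\cong\M'$.
\end{theorem}
\begin{proof}
If either model has no edge, then neither $w$ nor $w'$ has a successor. Both models are then single irreflexive points satisfying the same atoms. Otherwise combine Lemma~\ref{lem:bridge}(b) with Theorem~\ref{thm:tags}(a).
\end{proof}

\subsection{Characterization}

An \emph{exit} of a world $u$ is a successor of $u$ outside $C(u)$. The \emph{height} of $u$ is the largest number of changes of component along a walk from $u$. The following definition is by recursion on height.

\begin{definition}[Component equivalence]
For worlds $w,w'$ of finite models, $w\approx w'$ holds if there is an isomorphism $f$ between the submodels induced on $C(w)$ and $C(w')$ such that $f(w)=w'$ and, for every $u\in C(w)$:
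\begin{itemize}
\item for each exit $e$ of $u$ there is an exit $e'$ of $f(u)$ with $e\approx e'$;
\item for each exit $e'$ of $f(u)$ there is an exit $e$ of $u$ with $e\approx e'$.
\end{itemize}
\end{definition}

By induction, $\approx$ is an equivalence relation, and related worlds have equal height. The same $f$ witnesses $u\approx f(u)$ for every $u\in C(w)$.

\begin{theorem}\label{thm:char}
Let $k\geq4$, and let $(\M,w)$ and $(\M',w')$ be finite pointed models.
\begin{enumerate}
\item[(a)] $(\varepsilon+(w,1),w)\sim_k(\varepsilon+(w',1),w')$ if and only if $w\approx w'$.
\item[(b)] $(\M,w)\sim_k(\M',w')$ if and only if $w$ and $w'$ satisfy the same atoms and their successors realize the same $\approx$-classes.
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{Right-to-left} Relate $(\lambda,u)$ to $(\lambda',u')$ when two conditions hold. First, some witness $f$ of $u\approx u'$ satisfies $\lambda'\circ f=\lambda$ on $C(u)$. Second, all worlds reachable from $u$ outside $C(u)$ are unpoisoned, and likewise for $u'$. A step inside a component is matched using $f$. A step to an exit is matched by a step to an $\approx$-equivalent exit, and everything reachable from these exits was unpoisoned before the step. So this relation is a $k$-bisimulation. It contains the pair in (a). Under the condition in (b), it remains a $k$-bisimulation when we add the pair $((\varepsilon,w),(\varepsilon,w'))$.

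\medskip
\fbox{Left-to-right} Part (b) follows from (a) by taking $\blacklozenge_1$-steps from $w$ and $w'$. For (a) we may assume $k=4$, and we use induction on the height of $w$. Put $C=C(w)$ and $C'=C(w')$.

Suppose that matched $\blacklozenge_1$-steps lead to exits $e$ and $e'$ at a time when all poison lies in $C$ and $C'$. Then $e$ and $e'$ are the only poisoned worlds that remain reachable. The induction hypothesis gives $e\approx e'$. We call this the \emph{exit argument}.

The world $w$ lies on a cycle exactly when a poisoned world can be reached from it in one or more steps. So $w$ lies on a cycle exactly when $w'$ does. If neither does, both components are irreflexive points, all successors are exits, and the exit argument gives $w\approx w'$.

Otherwise walk once around a cycle through $w$, using $\blacklozenge_2$ for the last step and $\lozenge$ for the others. The matching walk ends at a world carrying poison $1$, which must be $w'$. Now $w$ and $w'$ carry $\{1,2\}=s_0$, and nothing else is poisoned.

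Call a pair of $4$-bisimilar configurations \emph{good} if the current worlds and all poisoned worlds lie in $C$ and $C'$, and on each side some world carries at least two poisons. The pair just obtained is good. Consider matched steps from a good pair, of any kind, to $v$ and $v'$. After the step, $v\in C$ holds exactly when a world with at least two poisons is reachable from $v$ in zero or more steps. The same is true of $v'$ and $C'$, and this reachability property is invariant under bisimulation. Hence steps inside $C$ are matched inside $C'$ and conversely, giving good pairs again, while exits are matched by exits.

For each $\approx$-class $E$ of worlds of the two models, introduce a new atom $q_E$, true at the worlds that have an exit in $E$. By the exit argument, the current worlds of a good pair agree on every $q_E$. So the good pairs form a $4$-bisimulation between the submodels on $C$ and $C'$, expanded by these atoms. Lemma~\ref{lem:bridge}(b) and Theorem~\ref{thm:tags}(b) give an isomorphism of the expanded submodels that sends $w$ to $w'$. It witnesses $w\approx w'$.
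\end{proof}

Grossi and Rey embed \PML{} in the hybrid logic $\mathcal{H}(\downarrow)$, in which $\downarrow x$ binds the variable $x$ to the current world. As far as separating finite models is concerned, four poisons recover this power after one step.

\begin{corollary}
Suppose $(\M,w)\sim_4(\M',w')$, with both models finite. Then $(\M,w)\sim_k(\M',w')$ for all $k$. Moreover, $w$ and $w'$ agree on $\lozenge\varphi$ for every formula $\varphi$ of $\mathcal{H}(\downarrow)$ without nominals or free variables.
\end{corollary}
\begin{proof}
The condition in Theorem~\ref{thm:char}(b) does not mention $k$, which gives the first claim. For the second, it suffices to show that $\approx$-equivalent worlds agree on $\varphi$. Consider $u\approx u'$ with witness $f$, together with assignments such that each variable in use either denotes $f$-corresponding worlds of the two components, or denotes an unreachable world on both sides. This situation is preserved by $\downarrow x$, by steps matched through $f$, and by steps to equivalent exits. Induction on formulas completes the proof.
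\end{proof}

\begin{remark}[Credulous acceptance]
On finite strongly connected frameworks, $4$-bisimilarity preserves the extensions of every isomorphism-invariant semantics, up to renaming of arguments. For other frameworks, no number of poisons captures the credulous acceptance of a \emph{given} argument. Read $uRv$ as ``$u$ is attacked by $v$'', and consider
\[
aRb,\quad aRc,\quad bRx,\quad cRy,\quad xRy,\quad yRx .
\]
Defending $a$ requires both $x$ and $y$, so $a$ lies in no admissible set. If $cRy$ is replaced by $cRx$, then $\{a,x\}$ is admissible. Yet $x\approx y$, so by Theorem~\ref{thm:char} the two frameworks pointed at $a$ are $k$-bisimilar for all $k$.
\end{remark}

\subsection{Complexity}

\begin{theorem}\label{thm:gi}
Consider the problem of deciding $(\M,w)\sim_k(\M',w')$ for finite unpoisoned pointed models.
\begin{enumerate}
\item[(a)] For every $k\geq1$, graph isomorphism reduces to it in polynomial time, even if the models are required to be strongly connected.
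\item[(b)] For every $k\geq4$, it can be solved in polynomial time with an oracle for graph isomorphism, and hence in quasipolynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given a graph $G$, build $\M(G)$ as follows. Keep the vertices and edges of $G$, and make an atom $q$ true exactly at these vertices. Add a hub, joined in both directions to every vertex. For each vertex $v$, add four pendant worlds $v^1,\dots,v^4$, each joined in both directions to $v$ alone. Make $p_i$ true exactly at the worlds $v^i$. The model is strongly connected, and we point it at the hub.

Isomorphic graphs give $k$-bisimilar models. Conversely, suppose $\M(G)$ and $\M(G')$ are $k$-bisimilar, and hence $1$-bisimilar. Consider pairs of $1$-bisimilar configurations in which only pendant worlds are poisoned, and tag each vertex $v$ by $\{i: v^i\text{ is poisoned}\}$. At a vertex, $\lozenge(p_i\wedge\p_1)$ says that $i$ belongs to the tag. So matched walks visit equally tagged vertices, which gives Edge.

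To add $i$ to the tag of $u$, walk to $u^i$, poisoning only on the last step, and return to $u$. The matching walk poisons the $i$-th pendant of some vertex $u'$ and returns to $u'$. By Lemma~\ref{lem:bridge}(a) that pendant was unpoisoned. The new tags of $u$ and $u'$ are equal, so the old ones were too. This gives Zig, and Zag is symmetric. We have a correspondence for the poison diagram, with constant labels, so $G\cong G'$ by Theorem~\ref{thm:tags}(a).

(b) Compute $\approx$ on the disjoint union of the models, in order of height. Once lower heights are known, label each world of the current height by its atoms and the classes of its exits. Testing $u\approx u'$ is then an isomorphism problem for rooted labelled digraphs, which reduces to graph isomorphism. Quadratically many tests suffice, after which Theorem~\ref{thm:char}(b) gives the answer. Graph isomorphism is decidable in quasipolynomial time by Babai's theorem \cite{babai}.
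\end{proof}

\section{Discussion \& Conclusions}\label{sec:end}

We end by relating the results to two questions in graph theory.

\subsection{Poisons and Seurat Games}

The Seurat game with $n$ colours \cite{eh} is played on two graphs, initially unpainted. In each round, $\forall$ chooses a colour, erases it from both graphs, and paints a set of vertices of one graph with it. Then $\exists$ paints a set in the other graph with the same colour. The \emph{palette} of a vertex is the set of colours on it. Player $\forall$ wins if, after some round, a palette occurs in just one graph, or an ordered pair of palettes occurs along an edge in just one graph.

\begin{theorem}\label{thm:seurat}
On any two non-isomorphic finite digraphs, $\forall$ has a winning strategy in the Seurat game with four colours. In particular, Conjecture~1.1 of \cite{eh} holds.
\end{theorem}
\begin{proof}
Take the subsets of $\{1,2,3\}$ as tags, and let an arrow add or remove one element. Put
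\[
\fresh=\emptyset,\quad s_0=\{1,3\},\quad s_1=\{2,3\},\quad \dead=\{1,2\},\quad e_0=\{1\},\quad e_1=\{2\},
\]
with probes $\{1\}$, $\{2\}$ and $\{1,2,3\}$. Conditions (D1)--(D3) hold.

Call a position on $G,G'$ \emph{safe} if $\forall$ cannot force a win from it. From a safe position, every move has a reply leading to a safe position. Safety is unaffected by renaming the colours. Let $Z$ consist of the pairs of taggings given by colours $1,2,3$ in safe positions. Edge follows from the winning condition.

To change colour $i\leq3$ at a vertex $u$ of $G$, let $P_i$ be the set painted $i$ in $G$. Let $\forall$ paint $P_i\mathbin{\triangle}\{u\}$ with colour $4$, and take a safe reply. Call a vertex \emph{flipped} if it has exactly one of the colours $i$ and $4$. In $G$ only $u$ is flipped, and $G'$ has a flipped vertex $u'$ with the same palette. Suppose $G'$ had a second flipped vertex. Then $\forall$ could paint $\{u'\}$ with a colour outside $\{i,4\}$. This would produce at least two palettes of flipped vertices in $G'$, against one in $G$, contradicting safety. So only $u'$ is flipped. Exchanging the names $i$ and $4$ proves Zig, and Zag is symmetric.

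Thus $Z$ is a correspondence, with constant labels. If the initial position is safe, Theorem~\ref{thm:tags}(a) gives $G\cong G'$.
\end{proof}

\subsection{One Poison and Reconstruction}

The \emph{cards} of a simple undirected graph are the isomorphism types of its one-vertex-deleted subgraphs. Harary's set reconstruction conjecture \cite{harary} states that a simple graph with at least four vertices is determined by its set of cards. We regard simple graphs as symmetric irreflexive models in which all atoms are false.

\begin{proposition}\label{prop:one}
If the set reconstruction conjecture holds, then finite connected simple graphs that are $1$-bisimilar at some pair of vertices are isomorphic.
\end{proposition}
\begin{proof}
As in Theorem~\ref{thm:main}, we may assume that both graphs have an edge. Suppose they are not isomorphic. Choose $1$-bisimilar configurations whose unpoisoned vertices induce non-isomorphic graphs $U,U'$, with $|U|$ least. By Lemma~\ref{lem:bridge}(a), $|U|=|U'|$, and poisoning a vertex of either graph is matched by poisoning a vertex of the other. By minimality, $U$ and $U'$ have the same set of cards.

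They also agree on whether they have an isolated vertex, since we can walk to such a vertex and evaluate $\neg\p_1\wedge\neg\lozenge\neg\p_1$. The only pairs of non-isomorphic graphs on at most three vertices with equal sets of cards are $K_2,2K_1$ and $P_3,K_2+K_1$. In each pair exactly one graph has an isolated vertex. So $|U|\geq4$, contradicting the conjecture.
\end{proof}

\subsection{Conclusions}

On finite unpoisoned models, four poisons recover each strongly connected component that is entered, and further poisons separate no more models. Several questions remain. What is the least number of poisons for which Theorem~\ref{thm:main} holds? Our proof sends a vertex through five successive tags (fresh, entering, stored, probed, dead), so it cannot be run with three poisons as it stands. Is the original p-bisimilarity reducible to graph isomorphism, matching Theorem~\ref{thm:gi}(a)? Finally, does some fixed number of poisons determine countable strongly connected models? There the search of Theorem~\ref{thm:tags} need not reach every vertex.

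\end{document}
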